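# A Short Correctness Proof for Label Correcting Algorithms for the Multiobjective Temporal Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed, discrete-time temporal graph, a start node $s$, a length bound $K$, and $p\ge1$ objectives, the first of which is the earliest arrival time. Marica, Thielen, and Wittmann gave two label correcting algorithms that compute, for every node $v$, the images that are nondominated among temporal $s$-$v$-paths with at most $K$ arcs. The first algorithm requires isotonic objectives, while the second allows arbitrary ones.

We prove the correctness of both algorithms, under the original assumptions, by one short argument. Its invariant says only that every path of length at most $k$ has a substitute among the labels held after $k$ iterations. The same invariant justifies early termination. If all objectives after the first are rational additive, it also shows that improving cycles are detected correctly when path lengths are unrestricted.

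## 1 Introduction

In a temporal graph, every arc has a start time and a traversal time, and a path may only continue along an arc that has not yet departed. When paths are compared in several objectives, one looks for the *nondominated images*: the vectors of objective values that cannot be improved in one component without a loss in another.

Marica, Thielen, and Wittmann [7] study this problem for very general objectives. Appending an arc may improve the value of a path, and it may even reverse the order of the values of two paths. Objectives for which such a reversal cannot occur are called *isotonic*. Since efficient paths can be arbitrarily long in this setting, they impose a bound $K$ on the number of arcs. Their main result is that the bounded problem, with earliest arrival time as the first objective, is solved by one label correcting algorithm for isotonic objectives and by another for arbitrary objectives [7, Theorems 18 and 22].

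Their proof determines the exact contents of the label sets in every iteration. For isotonic objectives, an induction with an exchange of prefixes shows that no nondominated image is missing. A second argument, which descends to an efficient path, shows that no other image is present. A separate induction treats the second algorithm. All three concern runs without the early stopping criterion, which are then compared with the actual runs.

In this paper, we show that the exact contents of the label sets are not needed. We maintain only that the labels *cover* the paths considered so far. Here, covering means weak dominance for the first algorithm and equality of images for the second. This simplifies the proof in three ways.

- The induction does not mention efficiency. It needs no case distinction on the prefix of a path and no descent to an efficient path.
- One argument treats both algorithms.
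- The induction step also justifies early termination, so only the actual run is analyzed.

The complete proof of the main result (Theorem 8) consists of Lemmas 5 and 6 and Proposition 7, and it uses no outside result. In Section 4, we derive the two remaining theorems of [7], which remove the length bound for graphs without reachable zero-duration cycles and for rational additive objectives. For graphs with $n$ nodes, $m$ arcs, and at most $\kappa$ images per node, we also sharpen the iteration bound $m\kappa$ of [7] to $\min\{m,n\}\kappa$.

### 1.1 Related work

For static graphs, a multiobjective label correcting algorithm was given by Corley and Moon [3], and the analysis in [7] adapts the classical correctness proof for it. For temporal graphs, Bazgan et al. [1] give a label setting algorithm for isotonic objectives that cannot improve along a path. Brunelli et al. [2] combine the arrival time with one isotonic cost, and they also argue by exchanging prefixes of efficient paths. The model, the algorithms, and the theorems considered here are those of [7], which contains the only earlier proof of these theorems that we know of.

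The covering technique is not ours. Tsaggouris and Zaroliagis [8] use an approximate covering invariant to analyze a Bellman–Ford-type approximation scheme for static graphs with positive additive costs. Discarding a state in favor of one that can imitate all of its continuations underlies both the dominance rules for resource constrained shortest paths [6] and the antichain algorithms of Doyen and Raskin [4]. Our contribution is to show that an invariant of this kind replaces the separate arguments of [7].

An algebraic alternative treats the passage to nondominated elements as a *reduction* in the sense of Wongseelashote [9] (see also [5]). On that route, one verifies that this operation is compatible with unions and extensions and that each iteration computes it exactly. Neither step is needed below.

## 2 Preliminaries

We use the model of [7].

**Definition 1.** A *temporal graph* $G=(V,R)$ has a finite set $V$ of $n$ nodes and a finite set $R$ of $m$ arcs. An arc $r$ leads from $\alpha(r)$ to $\omega(r)$ and has a start time $\tau(r)\in\mathbb Q_{\ge0}$ and a traversal time $\lambda(r)\in\mathbb Q_{\ge0}$. A *(temporal) path* of length $k\ge0$ is a sequence $P=(v_0,r_1,v_1,\dots,r_k,v_k)$ in which $r_i$ leads from $v_{i-1}$ to $v_i$, and $\tau(r_i)+\lambda(r_i)\le\tau(r_{i+1})$ for $1\le i<k$. Its end node is $\omega(P):=v_k$. Nodes and arcs may repeat.

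Fix a start node $s$. Let $\mathcal P$ be the set of temporal paths starting at $s$, and let $\mathcal P_k$ consist of those of length at most $k$. We write $(P,P')$ for a concatenation of paths and $Pr$ for $P$ followed by the arc $r$.

**Definition 2.** An *objective* $(M,\le,f,\oplus,\overline0,\mathrm{dir})$ consists of a totally ordered set $(M,\le)$, arc values $f:R\to M$, an associative operation $\oplus$ on $M$ with left-neutral element $\overline0$, and a direction $\mathrm{dir}\in\{\min,\max\}$. A path without arcs has value $\overline0$, and $f(Pr):=f(P)\oplus f(r)$. The objective is *isotonic* if $a\le a'$ implies $a\oplus b\le a'\oplus b$ for all $a,a',b\in M$.

We are given $p\ge1$ objectives with value functions $f_1,\dots,f_p$, and $(f_1(P),\dots,f_p(P))$ is the *image* of $P$. Throughout, the first objective is the *earliest arrival time* $(\mathbb Q_{\ge0},\le,\tau+\lambda,\max,0,\min)$, which is isotonic. Times do not decrease along a path, so $f_1(P)$ is the arrival time of the last arc of $P$, or $0$ if there is none. Hence, for $P\in\mathcal P$ and $r\in R$,

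$$Pr\in\mathcal P\quad\Longleftrightarrow\quad \alpha(r)=\omega(P)\ \text{ and }\ f_1(P)\le\tau(r).\tag{1}$$

**Definition 3.** For $P,Q\in\mathcal P$, the path $Q$ *weakly dominates* $P$ if $\omega(Q)=\omega(P)$ and $Q$ is at least as good as $P$ in every objective. It *dominates* $P$ if, in addition, the two images differ. For $X\subseteq\mathcal P$, let $\operatorname{eff}(X)$ be the set of paths in $X$ that no path in $X$ dominates. The paths in $\operatorname{eff}(\mathcal P)$ are *efficient*, and those in $\operatorname{eff}(\mathcal P_K)$ are *$K$-efficient*.

A *zero-duration cycle* is a path $C=(v_0,r_1,\dots,r_c,v_0)$ with $c\ge1$ and $\tau(r_c)+\lambda(r_c)=\tau(r_1)$. It is *reachable* if $(P,C)\in\mathcal P$ for some $P\in\mathcal P$. In that case, the path $(P,C^h)$ with $h$ traversals of $C$ lies in $\mathcal P$ for every $h\ge0$. The cycle is *improving* if, for some such $P$ and some objective $j$, every $h\ge0$ admits an $h'>h$ for which $f_j(P,C^{h'})$ is strictly better than $f_j(P,C^h)$.

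### 2.1 Problem Definition and Structural Results

A *solution for* $X\subseteq\mathcal P$ is a subset of $\operatorname{eff}(X)$ that contains, for every $P\in\operatorname{eff}(X)$, a path with the same end node and image as $P$. The *single-source multiobjective temporal shortest path problem* (SSMTSPP) asks us either to find a solution for $\mathcal P$ or to report correctly that an improving cycle exists. Its variant with *maximum path length* $K$ (SSMTSPP-MPL) asks for a solution for $\mathcal P_K$.

The two algorithms of [7] correspond to the two modes in the following definition.

**Definition 4.** Let $P,Q\in\mathcal P$.

- In *isotonic mode*, which is permitted only if all objectives are isotonic, $Q$ *covers* $P$ if $Q$ weakly dominates $P$.
- In *general mode*, which is always permitted, $Q$ *covers* $P$ if both have the same end node and the same image.

A set $L$ covers $P$ if one of its members does, and it covers a set $X$ if it covers every path in $X$.

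In both modes, covering is reflexive and transitive, and it implies weak dominance. The next two lemmas hold in both modes.

**Lemma 5.** *If $Q$ covers $P$ and $Pr\in\mathcal P$, then $Qr\in\mathcal P$ and $Qr$ covers $Pr$.*

*Proof.* We have $\omega(Q)=\omega(P)=\alpha(r)$ and $f_1(Q)\le f_1(P)\le\tau(r)$, so $Qr\in\mathcal P$ by (1). Appending $r$ applies the map $a\mapsto a\oplus_jf_j(r)$ to the $j$-th value of each path. This map preserves equality, and in isotonic mode it preserves the order. ∎

**Lemma 6.** *If $L\subseteq X\subseteq\mathcal P$ and $L$ covers $X$, then $\operatorname{eff}(L)$ is a solution for $X$.*

*Proof.* If $Q\in L$ is dominated by some $P\in X$, then it is also dominated by a member of $L$ that covers $P$. Thus $\operatorname{eff}(L)\subseteq\operatorname{eff}(X)$.

Conversely, let $P\in\operatorname{eff}(X)$ be covered by $Q\in L$. Since $Q\in X$ cannot dominate $P$, it has the same end node and image as $P$. Hence no path in $X$ dominates $Q$, and $Q\in\operatorname{eff}(L)$. ∎

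Note that $X$ may be infinite in Lemma 6.

## 3 Isotonic and General Objectives

In [7], a label stores the image of a path, its last arc, its own number, and the number of the label from which it was created. The label sets of earlier iterations are kept, so the path can be read off from these entries. We therefore write each label as the path it encodes, and we collect the sets $L(v,k)$, $v\in V$, of [7] into one set $L_k$. Both algorithms then take the following form.

**Algorithm A** (Algorithms 1 and 2 of [7])

```
INPUT:  temporal graph, start node s, bound K, objectives, a permitted mode
OUTPUT: a solution of the SSMTSPP-MPL
1. L_0 := {(s)}
2. for k = 0, ..., K do
3.     L_{k+1} := L_k
4.     for all Q in L_k and r in R with α(r) = ω(Q) and f_1(Q) ≤ τ(r) do
5.         if L_{k+1} does not cover Qr then
6.             delete from L_{k+1} all labels covered by Qr, and add Qr
7.     if L_{k+1} = L_k or k = K then
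8.         return eff(L_k)
```

The pairs in line 4 may be processed in any order.

In isotonic mode, this is Algorithm 1 of [7]. Indeed, when line 6 is reached, no label at $\omega(r)$ has the image of $Qr$, so the deleted labels are exactly those dominated by $Qr$. Moreover, lines 5 and 6 keep the label sets free of dominated labels, so line 8 returns all of $L_k$.

In general mode, this is Algorithm 2 of [7]. Covering is then symmetric, so line 6 deletes nothing, and dominated labels are removed only in line 8.¹

We say that the algorithm *stabilizes* if $L_{k+1}=L_k$ holds in its last iteration $k$.

> ¹ In the listings of [7], the insertion test (line 14) is printed at the same depth as the feasibility test (line 11). Like the proofs there, we read it as applying only to a label that has just been created. It also makes no difference whether our line 7 compares paths or stored labels. We use only that the comparison succeeds if nothing was added, and that both sets encode the same paths if it succeeds.

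**Proposition 7.** *In either mode, every iteration $k$ executed by Algorithm A satisfies the following.*

1. *$L_k\subseteq\mathcal P_k$, and $L_k$ covers $\mathcal P_k$.*
2. *If $L_{k+1}=L_k$ in line 7, then $L_k$ covers $\mathcal P$.*

*Proof.* By (1), line 4 enumerates exactly the temporal one-arc extensions of the paths in $L_k$. In particular, $L_k\subseteq\mathcal P_k$ for all $k$.

A label is deleted only in favor of one that covers it. By transitivity, a path that is once covered by the current label set therefore stays covered. This implies that, at the end of iteration $k$,

$$L_k\text{ covers }P\quad\Longrightarrow\quad L_{k+1}\text{ covers }P\text{ and every }Pr\in\mathcal P.\tag{2}$$

Indeed, let $Q\in L_k$ cover $P$. Then $P$ is covered from line 3 on. By Lemma 5, the path $Qr$ is enumerated in line 4 and covers $Pr$. Once lines 5 and 6 have processed $Qr$, it is covered, and hence so is $Pr$.

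Since $L_0=\mathcal P_0$, statement 1 follows from (2) by induction on $k$. If $L_{k+1}=L_k$, then (2) says that the set of paths covered by $L_k$ is closed under temporal extension. This set contains $(s)$, so it is all of $\mathcal P$. ∎

We obtain the main result of [7].

**Theorem 8** ([7, Theorems 18 and 22]). *Algorithm A solves the SSMTSPP-MPL in isotonic mode if all objectives are isotonic, and in general mode for arbitrary objectives. That is, for every node $v$, all returned labels at $v$ encode $K$-efficient $s$-$v$-paths, and every image of a $K$-efficient $s$-$v$-path occurs among them.*

*Proof.* In the last iteration $k\le K$, we have $k=K$ or $L_{k+1}=L_k$. Either way, Proposition 7 shows that $L_k$ is a subset of $\mathcal P_K$ that covers $\mathcal P_K$. Apply Lemma 6. ∎

Applying Lemma 6 with $X=\mathcal P$ instead gives the following.

**Corollary 9** ([7, Corollaries 19 and 23]). *If Algorithm A stabilizes, then it returns a solution for $\mathcal P$.*

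## 4 The SSMTSPP with Unrestricted Path Lengths

We now turn to conditions under which the length bound can be dropped. As in [7], long paths are decomposed at a repeated arc.

**Lemma 10.** *Every $P\in\mathcal P\setminus\mathcal P_m$ can be written as $(P_1,C,P_2)$, where $C$ is a reachable zero-duration cycle and $(P_1,P_2)$ is a path in $\mathcal P$ with the same last arc as $P$.*

*Proof.* Some arc $r$ occurs at least twice in $P$. Cut $P$ immediately before two of its occurrences. Then $C$ and $P_2$ both begin with $r$, so either can follow $P_1$. The cycle $C$ starts at time $\tau(r)$ and, being followed by $r$, arrives no later than $\tau(r)$. Since times do not decrease along a path, its duration is zero. ∎

### 4.1 General Sufficient Conditions

The results of this subsection hold in isotonic mode for isotonic objectives and in general mode for arbitrary objectives.

**Theorem 11** ([7, Theorem 24]). *If $G$ has no reachable zero-duration cycle, then Algorithm A with $K=m$ returns a solution for $\mathcal P$.*

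*Proof.* Lemma 10 gives $\mathcal P=\mathcal P_m$, so Theorem 8 applies. ∎

The next statement is proved in [7, Proposition 26] with the bound $m\kappa$ by decomposing a long path. It suffices to count insertions.

**Proposition 12.** *Suppose that, for every node $v$, the $s$-$v$-paths have at most $\kappa$ distinct images, and let $N:=\min\{m,n\}\kappa$. If $K\ge N$, then Algorithm A stabilizes in an iteration $k\le N$ and returns a solution for $\mathcal P$.*

*Proof.* Once a path has been added in line 6, all paths with its end node and image stay covered, so none of them is added later. Every added path ends at the end node of an arc, and there are at most $\min\{m,n\}$ such nodes. Hence line 6 is executed at most $N$ times, and the $N+1$ iterations $0,\dots,N$ cannot all change the label set. Corollary 9 completes the proof. ∎

### 4.2 Rational Additive Objectives

Suppose that every objective $j\ge2$ is *rational additive*, that is, of the form $(\mathbb Q,\le,f_j,+,0,\mathrm{dir}_j)$. All objectives are then isotonic. The algorithm of [7] for this case runs Algorithm A in isotonic mode with $K=m$. It returns the resulting labels if the run stabilizes, and it reports an improving cycle otherwise.

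**Theorem 13** ([7, Theorem 32]). *Let all objectives after the first be rational additive. Then Algorithm A in isotonic mode with $K=m$ stabilizes if and only if $G$ has no improving cycle. In that case, it returns a solution for $\mathcal P$.*

*Proof.* After negating arc values where necessary, all objectives are minimized. The value $f_1(P,C^h)$ does not decrease with $h$, and $f_j(P,C^h)=f_j(P)+hf_j(C)$ for $j\ge2$. A reachable zero-duration cycle $C$ is therefore improving exactly if $f_j(C)<0$ for some $j\ge2$.

Suppose that the algorithm stabilizes in iteration $k$. By Proposition 7, the finite set $L_k$ covers $\mathcal P$, so every $f_j$ is bounded below on $\mathcal P$. This excludes an improving cycle. By Corollary 9, the output is a solution for $\mathcal P$.

Conversely, suppose that there is no improving cycle. In Lemma 10, the shorter path $(P_1,P_2)$ then covers $P$, since it has the same last arc and $f_j(C)\ge0$ for all $j\ge2$. By repeated shortening, $\mathcal P_m$ covers $\mathcal P$. If the algorithm has not stabilized before iteration $m$, then $L_m$ covers $\mathcal P_m$ by Proposition 7, and hence it covers $\mathcal P$. Thus nothing is added in iteration $m$, and the algorithm stabilizes. ∎

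The boundedness argument replaces the case distinction on the signs of the values $f_j(C)$ in [7, Proposition 29]. It also avoids appending the cycle to an efficient path, which would require checking that this path arrives in time.

## 5 Conclusion

The correctness of both label correcting algorithms of [7] follows from implication (2), and efficiency enters only once, in Lemma 6. The proof of Theorem 8 uses only that covering is reflexive and transitive, implies weak dominance, and satisfies Lemma 5. It therefore applies to every pruning rule with these properties. For example, if only some objectives are isotonic, one may let $Q$ cover $P$ whenever $Q$ weakly dominates $P$ and agrees with it in all non-isotonic objectives. The question raised in [7] of how hard it is to detect improving cycles for general objectives is not addressed by our argument.

## References

[1] C. Bazgan, J. Kager, C. Thielen, and D. Vanderpooten. A general label setting algorithm and tractability analysis for the multiobjective temporal shortest path problem. *Networks*, 85, 2025.

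[2] F. Brunelli, P. Crescenzi, and L. Viennot. On computing Pareto optimal paths in weighted time-dependent networks. *Information Processing Letters*, 168:106086, 2021. arXiv:2101.02086.

[3] H. W. Corley and I. D. Moon. Shortest paths in networks with vector weights. *Journal of Optimization Theory and Applications*, 46:79–86, 1985.

[4] L. Doyen and J.-F. Raskin. Antichain algorithms for finite automata. In *TACAS 2010*, LNCS 6015, pages 2–22, 2010.

[5] A. J. T. Gurney and T. G. Griffin. Pathfinding through congruences. In *RAMiCS 2011*, 2011.

[6] S. Irnich and G. Desaulniers. Shortest path problems with resource constraints. In *Column Generation*, pages 33–65. Springer, 2005.

[7] E. Marica, C. Thielen, and A. Wittmann. Label correcting algorithms for the multiobjective temporal shortest path problem. In *SAND 2026*, LIPIcs 373, Article 17, 2026. Statement numbers refer to arXiv:2605.05954.

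[8] G. Tsaggouris and C. Zaroliagis. Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications. *Theory of Computing Systems*, 45:162–186, 2009.

[9] A. Wongseelashote. Semirings and path spaces. *Discrete Mathematics*, 26:55–78, 1979.
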